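\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textsc{FedAdaVR} without a Lyapunov Function:\\
A Short Convergence Proof under Limited Client Participation}
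\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{FedAdaVR} compensates for absent clients in federated learning by reusing their stored updates inside an adaptive server step. Its non-convex guarantee with Adagrad, due to Howlader, Chen, Xie and Liu, was proved by coupling a variance bound and a staleness recursion through a Lyapunov function. We give a shorter, self-contained proof of the same theorem, with all of its constants. We sum the changes to a client's stored update along that client's own visits. Each update is written once and overwritten at most once, so its error is counted at most twice, however long it stays in memory. This observation removes both the staleness recursion and the Lyapunov function. The proof also needs weaker learning-rate conditions and yields a slightly smaller bound.
\end{abstract}

\section{Introduction}

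In cross-device federated learning (FL), the server hears from only a few clients per round. When clients hold different data, the choice of cohort is itself a source of noise. MIFA \citep{Gu2021} and FedVARP \citep{Jhunjhunwala2022} reduce this noise by storing the last update of every client. \textsc{FedAdaVR} \citep{Howlader2026} passes the resulting SAGA-style direction \citep{Defazio2014} to an adaptive server optimiser \citep{Reddi2021}. For Adagrad, Theorem~4.4 of \citet{Howlader2026} gives a non-convex bound in which gradient dissimilarity appears only through client drift.

The main difficulty is that stored updates are stale. The original proof, which is the only one we know of, follows the error of the whole memory from round to round. It bounds the variance of the server direction by this error, derives a contraction for the error with a tuned Young parameter, and adds a tuned multiple of the error to the objective so that the two contributions cancel.

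\emph{Why no recursion is needed.} The theorem depends only on the variance summed over all rounds. In expectation, that sum is controlled by the squared changes actually made to the memory. Each change after the first is a difference between two consecutive updates of one client. It consists of the errors of these two updates and the movement of the exact gradient between them. An error occurs in at most two changes, and the movement is at most a constant times the waiting time, whose second moment is that of a geometric variable or less. Our contributions are as follows:
\begin{itemize}
\item We bound the total staleness by one pathwise inequality (Lemma~\ref{lem:stale}), with no potential function and no parameter to tune.
\item We deduce the convergence theorem of \citet{Howlader2026} at full strength (Theorem~\ref{thm:main}) from four linear inequalities between four time averages. No lemma from earlier work is assumed.
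\end{itemize}
Appendix~\ref{app:related} credits the ideas we borrow and compares the two proofs. Appendix~\ref{app:proof} contains the entire argument.

\section{Preliminaries}

There are $N\ge2$ clients with objectives $f_i:\mathbb{R}^d\to\mathbb{R}$. The goal is to minimise $f=\frac1N\sum_i f_i$, whose minimum value is $f^*$. We write $\avg$ for the uniform average over the indicated indices, which range over rounds $0\le t<T$, clients $i\in[N]$ and local steps $0\le k<K$.

In round $t$, client $i$ starts from $\bw_i^{(t,0)}=\bw^{(t)}$, takes $K\ge1$ SGD steps with learning rate $\eta_c>0$, and forms the mean of its stochastic gradients:
\begin{equation}\label{eq:local}
\bw_i^{(t,k+1)}=\bw_i^{(t,k)}-\eta_c\nabla f_i(\bw_i^{(t,k)},\xi_i^{(t,k)}),
\qquad
\bv_i^{(t)}=\avg_k\nabla f_i(\bw_i^{(t,k)},\xi_i^{(t,k)}).
\end{equation}
The server receives $\bv_i^{(t)}$ only for $i$ in the cohort $\cS^{(t)}$, a uniformly random subset of $[N]$ of size $M$, where $1\le M\le N$. All cohorts and samples $\xi_i^{(t,k)}\sim\mathcal{D}_i$ are mutually independent. For the analysis, \eqref{eq:local} is defined for unselected clients too, which does not affect the algorithm.

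\section{\textsc{FedAdaVR} with Adagrad}

The server keeps one vector per client, initially $\by_i^{(0)}=\mathbf{0}$. It computes a direction and refreshes its memory by
\begin{equation}\label{eq:direction}
\bu^{(t)}=\frac1M\sum_{i\in\cS^{(t)}}\bigl(\bv_i^{(t)}-\by_i^{(t)}\bigr)+\avg_i\by_i^{(t)},
\qquad
\by_i^{(t+1)}=
\begin{cases}
\bv_i^{(t)} & \text{if } i\in\cS^{(t)},\\
\by_i^{(t)} & \text{otherwise.}
\end{cases}
\end{equation}
Given $\eta_s,\epsilon>0$ and $z_{-1}=\mathbf{0}$, it then takes the coordinate-wise Adagrad step
\begin{equation}\label{eq:server}
z_t=z_{t-1}+\eta_c^2K^2\,\bu^{(t)}\odot\bu^{(t)},
\qquad
\bw^{(t+1)}=\bw^{(t)}-\tilde\eta_s\frac{\bu^{(t)}}{\sqrt{z_t}+\epsilon},
\qquad
\tilde\eta_s:=\eta_s\eta_cK.
\end{equation}
This is the algorithm analysed by \citet{Howlader2026}. Their client updates and stored states are $K$ times ours, and their pseudo-gradient is $\eta_cK\bu^{(t)}$.

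\section{Convergence Analysis}

The assumptions and the theorem below are those of \citet{Howlader2026}. Each assumption is made for every client $i$ and all $\bw,\bw'\in\mathbb{R}^d$, with $\xi\sim\mathcal{D}_i$.

\begin{assumption}[Smoothness]\label{ass:smooth}
$\|\nabla f_i(\bw)-\nabla f_i(\bw')\|\le L\|\bw-\bw'\|$.
\end{assumption}

\begin{assumption}[Noise and dissimilarity]\label{ass:var}
The vector $\nabla f_i(\bw,\xi)-\nabla f_i(\bw)$ has mean zero and second moment at most $\sigma^2$, and $\|\nabla f_i(\bw)-\nabla f(\bw)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Gradient bound]\label{ass:bound}
$\|\nabla f_i(\bw,\xi)\|\le G$ almost surely. Consequently, $\nabla f_i$ and $\nabla f$ also have norm at most $G$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~4.4]{Howlader2026}}]\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:bound} hold. Write $\Delta_0=f(\bw^{(0)})-f^*$ and
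\[
A=1+\frac{13(N-M)}{2M(N-1)},\qquad
B=1+\frac{4(N-M)}{N-1},\qquad
D_T=3\eta_cKG\sqrt T+\epsilon.
\]
Choose learning rates with
\begin{align*}
\eta_c&\le\min\left\{\frac1{2LK},\ \frac1{8\sqrt{2A}\,L\sqrt{K(K-1)}},\
\left(\frac{\epsilon}{384AL^2K^2(K-1)G\sqrt T}\right)^{1/3}\right\},\\
\tilde\eta_s&\le\min\left\{\frac{\epsilon}{4L},\ \frac{\epsilon^2}{16LD_T}\right\},
\end{align*}
where a zero denominator imposes no restriction. Then the iterates of \eqref{eq:local}--\eqref{eq:server} obey
\begin{equation}\label{eq:main}
\min_{0\le t<T}\E\|\nabla f(\bw^{(t)})\|^2
\le\frac{4D_T(\Delta_0+\Psi_0)}{\tilde\eta_sT}+\frac{12D_TdG^2}{\epsilon T}
+\frac{4D_T}{\tilde\eta_s}\bigl(\bar A_1\sigma_g^2+\bar A_2\sigma^2+\bar A_3\bigr),
\end{equation}
with the constants
\begin{gather*}
\Psi_0=\frac{4\tilde\eta_s^2LN(N-M)}{\epsilon^2M^2(N-1)}G^2,\qquad
\bar A_1=\frac{8\tilde\eta_sA\eta_c^2L^2K(K-1)}{\epsilon},\\
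\bar A_2=\frac{2\tilde\eta_sA\eta_c^2L^2(K-1)}{\epsilon}+\frac{2\tilde\eta_s^2LB}{\epsilon^2MK},\qquad
\bar A_3=\frac{36\tilde\eta_s^4L^3(N-M)}{\epsilon^4M(N-1)}\left(1+\frac{2N(N-M)}{M^2}\right)G^2.
\end{gather*}
\end{theorem}

\begin{remark}[A slightly stronger conclusion]
The proof in Appendix~\ref{app:proof} uses the five learning-rate bounds only through two consequences,
\[
\tilde\eta_s\le\frac{\epsilon^2}{16LD_T}
\qquad\text{and}\qquad
\eta_c^2L^2K(K-1)\le\frac{\epsilon}{16D_T},
\]
neither of which involves $M$ or $N$. Under these it gives \eqref{eq:final}, which implies \eqref{eq:main} with the minimum over rounds replaced by the average and with $A$ replaced by $1$.
\end{remark}

\section{Conclusion and Future Work}

The guarantee for \textsc{FedAdaVR} follows from ordinary descent on $f$ once staleness is summed along each client's visits. The memory contributes a first-write cost, two copies of each local error, and the second moment of a waiting time.

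\textbf{Limitations and Future Work.} Like the original proof, ours needs bounded stochastic gradients and a monotone preconditioner. It does not treat momentum or quantised storage. Without the gradient bound, the movement between visits is no longer controlled by the waiting time alone, and a further argument would be needed.

\appendix

\section{Related Work and Differences between the Proofs}\label{app:related}

\subsection{Background}

\paragraph{Stored Gradients.}
Lyapunov functions with a memory term are the usual tool for SAGA, in both convex \citep{Defazio2014} and non-convex \citep{Reddi2016} settings. Reasoning about the age of a stored gradient is also an established idea. \citet{Leblond2017} expand the memory over the distribution of its last update time, then apply a Lyapunov function. \citet{Yan2020} combine bounded gradients with a deterministic bound on the age, and obtain a squared-delay term like the last term of Lemma~\ref{lem:stale}. \citet{Gu2021} state their rates in terms of inactive rounds. \citet{Zhu2026} shorten the analysis of SAG and SAGA by bounding all ages with high probability, at the cost of a logarithm, and using a windowed Lyapunov function. Lemma~\ref{lem:stale} shares this viewpoint. Because it sums only over visits, it needs neither a maximal delay nor an expansion over past rounds.

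\paragraph{Client Drift and Adaptive Steps.}
Lemma~\ref{lem:drift} is a compact form of the standard argument that bounds drift in terms of itself \citep{Wang2020,Jhunjhunwala2022}. Lagging the preconditioner by one round and telescoping the difference is familiar from adaptive optimisation \citep[e.g.,][]{Zhou2018}. Our Step~1 and the bounds \eqref{eq:path} follow \citet{Howlader2026}. Identity \eqref{eq:sampling} is the classical finite-population variance formula.

\subsection{Differences from the Original Proof}

Table~\ref{tab:compare} lists what has been replaced. The saving comes from comparing a stored update with the same client's \emph{next update}. The original compares it with the exact gradient at the previous global iterate, a reference that moves every round and so leads to a recursion.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbering in the middle column refers to \citet{Howlader2026}.}
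\label{tab:compare}
\medskip
\begin{tabular}{@{}l p{0.42\textwidth} p{0.36\textwidth}@{}}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Variance & Three-part split with cross terms, then a second split through $\bw^{(t-1)}$ (Lemma~B.6) & Sampling formula applied once, to the actual updates\\
\addlinespace
Staleness & Recursion with a Young parameter $\beta$ (Lemma~B.7) & One sum along a client's visits\\
\addlinespace
Assembly & Potential $f+c_yY$, with $\beta$ and $c_y$ tuned to cancel the memory error $Y$ (Steps~3--4) & Substitution into the descent inequality for $f$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence Proof for \textsc{FedAdaVR}}\label{app:proof}

\subsection{Notation and Basic Bounds}

Set
\[
p=\frac MN,\quad
\rho=\frac{N-M}{M(N-1)},\quad
\kappa=\frac{\epsilon}{D_T},\quad
\gamma=\frac{\tilde\eta_s}{\epsilon},\quad
a=\eta_c^2L^2K(K-1),\quad
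\nu=\frac{\sigma^2}{K},
\]
and note that $\rho,\kappa\le1$. The second and third bounds on $\eta_c$ say that $128Aa\epsilon\le\epsilon$ and $128Aa(D_T-\epsilon)\le\epsilon$. Their sum gives $64Aa\le\kappa$. Together with the second bound on $\tilde\eta_s$, this yields
\begin{equation}\label{eq:steps}
a\le\kappa/16,\qquad \gamma L\le\kappa/16.
\end{equation}
Every $\bv_i^{(t)}$ and $\by_i^{(t)}$ has norm at most $G$. Hence $\|\bu^{(t)}\|\le3G$, and the entries of $\sqrt{z_t}+\epsilon$ are at most $D_T$ for $t<T$. With $P_t=\diag\bigl(\epsilon/(\sqrt{z_t}+\epsilon)\bigr)$, the server step is $\bw^{(t+1)}=\bw^{(t)}-\gamma P_t\bu^{(t)}$, and
\begin{equation}\label{eq:path}
I=P_{-1}\succeq P_0\succeq\dots\succeq P_{T-1}\succeq\kappa I,
\qquad
\|\bw^{(t+1)}-\bw^{(t)}\|\le3\gamma G.
\end{equation}
Define the drift $\bb_i^{(t,k)}=\nabla f_i(\bw_i^{(t,k)})-\nabla f_i(\bw^{(t)})$, and define the noise $\delta_i^{(t,k)}$ by
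\begin{equation}\label{eq:split}
\nabla f_i(\bw_i^{(t,k)},\xi_i^{(t,k)})=\nabla f_i(\bw^{(t)})+\bb_i^{(t,k)}+\delta_i^{(t,k)}.
\end{equation}
In the lexicographic order of $(t,i,k)$, the noises are martingale differences. A sum of $n$ distinct noises therefore has second moment at most $n\sigma^2$. We shall prove one inequality for each of the four finite averages
\begin{align*}
\Gamma&=\avg_t\E\|\nabla f(\bw^{(t)})\|^2, &
C&=\avg_{t,i,k}\E\|\bb_i^{(t,k)}\|^2,\\
U&=\avg_t\E\|\bu^{(t)}\|^2, &
V&=\avg_{t,i}\E\|\bv_i^{(t)}-\by_i^{(t)}\|^2.
\end{align*}
The inequality $\|\sum_{j=1}^n\bx_j\|^2\le n\sum_{j=1}^n\|\bx_j\|^2$ is used throughout.

\subsection{Two Auxiliary Lemmas}

\begin{lemma}[Average drift]\label{lem:drift}
$C\le2a(\Gamma+\sigma_g^2+\nu)$.
\end{lemma}

\begin{proof}
By smoothness, $\|\bb_i^{(t,k)}\|$ is at most $\eta_cL$ times the norm of the sum of the client's first $k$ stochastic gradients in round $t$. Splitting these by \eqref{eq:split} gives
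\[
\E\|\bb_i^{(t,k)}\|^2
\le3\eta_c^2L^2\Bigl(k^2\,\E\|\nabla f_i(\bw^{(t)})\|^2+k\sum_{l<K}\E\|\bb_i^{(t,l)}\|^2+k\sigma^2\Bigr).
\]
Average over $t,i,k$, using $k^2\le kK$, $\avg_k k=\frac{K-1}{2}$ and $\avg_i\|\nabla f_i\|^2\le\|\nabla f\|^2+\sigma_g^2$. The result is $C\le\frac32a(\Gamma+\sigma_g^2+C+\nu)$. Since $\frac32a\le\frac14$ by \eqref{eq:steps}, the claim follows.
\end{proof}

\begin{lemma}[Average staleness]\label{lem:stale}
$\displaystyle V\le\frac{G^2}{pT}+12(C+\nu)+\frac{54\gamma^2L^2G^2}{p^2}$.
\end{lemma}

\begin{proof}
Let $\be_i^{(t)}=\bv_i^{(t)}-\nabla f_i(\bw^{(t)})=\avg_k\bb_i^{(t,k)}+\avg_k\delta_i^{(t,k)}$ be the error of an update, so that $\avg_{t,i}\E\|\be_i^{(t)}\|^2\le2(C+\nu)$.

Fix $i$, and call round $t$ a \emph{visit} if $i\in\cS^{(t)}$. For any round $t$, put $\tau_t=t-s$ if $s$ is the last visit strictly before $t$, and $\tau_t=0$ if there is none. Visits occur independently with probability $p$, so
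\[
\E\tau_t^2\le\sum_{\ell\ge1}\ell^2p(1-p)^{\ell-1}=\frac{2-p}{p^2}\le\frac2{p^2}.
\]
At the first visit, $\by_i^{(t)}=\mathbf{0}$ and $\|\bv_i^{(t)}-\by_i^{(t)}\|\le G$. At any later visit, $\by_i^{(t)}=\bv_i^{(s)}$, where $s=t-\tau_t$ is the preceding visit. Smoothness and \eqref{eq:path} then give
\[
\|\bv_i^{(t)}-\by_i^{(t)}\|\le\|\be_i^{(t)}\|+\|\be_i^{(s)}\|+3\gamma LG\,\tau_t.
\]
Square and sum over the visits. The error of each visit appears at most twice, once when its update is written and once when it is overwritten. Thus, almost surely,
\[
\sum_{t<T}\mathbf{1}_{\{i\in\cS^{(t)}\}}\|\bv_i^{(t)}-\by_i^{(t)}\|^2
\le G^2+\sum_{t<T}\mathbf{1}_{\{i\in\cS^{(t)}\}}\Bigl(6\|\be_i^{(t)}\|^2+27\gamma^2L^2G^2\tau_t^2\Bigr).
\]
The variables $\bv_i^{(t)},\by_i^{(t)},\be_i^{(t)},\tau_t$ depend only on the samples and on earlier cohorts, so they are independent of $\cS^{(t)}$. Taking expectations therefore replaces each indicator by $p$. Divide by $pT$ and average over $i$.
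\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Within round $t$, abbreviate $\bg=\nabla f(\bw^{(t)})$, $\bar\bb=\avg_{i,k}\bb_i^{(t,k)}$ and $\bar\delta=\avg_{i,k}\delta_i^{(t,k)}$. Let $\E_{\cS}$ denote expectation over $\cS^{(t)}$ with all samples and earlier cohorts fixed. By \eqref{eq:direction} and \eqref{eq:split},
\begin{equation}\label{eq:mean}
\E_{\cS}\,\bu^{(t)}=\avg_i\bv_i^{(t)}=\bg+\bar\bb+\bar\delta.
\end{equation}

\medskip\noindent\textbf{Step 1: Descent.}
Since $P_{t-1}-P_t\succeq0$, we have $\langle\bg,(P_{t-1}-P_t)\bu^{(t)}\rangle\le3G^2\tr(P_{t-1}-P_t)$. Smoothness of $f$ thus gives
\[
f(\bw^{(t+1)})-f(\bw^{(t)})
\le-\gamma\langle\bg,P_{t-1}\bu^{(t)}\rangle+3\gamma G^2\tr(P_{t-1}-P_t)+\frac{\gamma^2L}{2}\|\bu^{(t)}\|^2.
\]
Given the earlier rounds, $\bg$ and $P_{t-1}$ are fixed and $\bar\delta$ has mean zero. By \eqref{eq:mean}, replacing $\bu^{(t)}$ by $\bg+\bar\bb$ in the inner product leaves its expectation unchanged. Moreover,
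\[
2\langle\bg,P_{t-1}(\bg+\bar\bb)\rangle
\ge\langle\bg,P_{t-1}\bg\rangle-\langle\bar\bb,P_{t-1}\bar\bb\rangle
\ge\kappa\|\bg\|^2-\|\bar\bb\|^2.
\]
Take expectations, sum over $t$ and multiply by $2/(\gamma T)$. The traces telescope to at most $d$, and $\avg_t\E\|\bar\bb\|^2\le C$, so
\begin{equation}\label{eq:descent}
\kappa\Gamma\le\frac{2\Delta_0}{\gamma T}+\frac{6dG^2}{T}+C+\gamma LU.
\end{equation}

\medskip\noindent\textbf{Step 2: Sampling.}
If fixed vectors $\bx_1,\dots,\bx_N$ sum to zero, then $\sum_{i\ne j}\langle\bx_i,\bx_j\rangle=-\sum_i\|\bx_i\|^2$. Expanding the square gives
\begin{equation}\label{eq:sampling}
\E_{\cS}\Bigl\|\frac1M\sum_{i\in\cS^{(t)}}\bx_i\Bigr\|^2
=\frac1{M^2}\Bigl(\frac MN-\frac{M(M-1)}{N(N-1)}\Bigr)\sum_i\|\bx_i\|^2
=\rho\avg_i\|\bx_i\|^2.
\end{equation}
Take $\bx_i$ to be $\bv_i^{(t)}-\by_i^{(t)}$ minus its average over clients. The left side is then the variance of $\bu^{(t)}$ under $\E_{\cS}$, and centring can only decrease the mean square on the right. Adding the squared norm of the mean \eqref{eq:mean} and averaging, with $\E\|\bar\delta\|^2\le\nu/N$, we obtain
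\begin{equation}\label{eq:second}
U\le3(\Gamma+C+\nu/N)+\rho V.
\end{equation}

\medskip\noindent\textbf{Step 3: Substitution.}
Insert \eqref{eq:second} and Lemma~\ref{lem:stale} into \eqref{eq:descent}. By \eqref{eq:steps}, the coefficient of $C$ is $1+3\gamma L+12\gamma L\rho\le2$. After applying Lemma~\ref{lem:drift} to $2C$, the coefficient of $\Gamma$ on the right is $3\gamma L+4a\le\kappa/2$. Hence
\begin{equation}\label{eq:final}
\begin{aligned}
\frac\kappa2\,\Gamma\le{}&\frac{2\Delta_0}{\gamma T}+\frac{\gamma L\rho G^2}{pT}+\frac{6dG^2}{T}+4a(\sigma_g^2+\nu)\\
&+3\gamma L\Bigl(\frac1N+4\rho\Bigr)\nu+54\,\frac{\gamma^3L^3\rho G^2}{p^2}.
\end{aligned}
\end{equation}
In the same notation, $\kappa/2$ times the right side of \eqref{eq:main} equals
\[
\begin{aligned}
&\frac{2\Delta_0}{\gamma T}+\frac{8\gamma L\rho G^2}{pT}+\frac{6dG^2}{T}+4Aa(4\sigma_g^2+\nu)\\
&\quad+4\gamma L\Bigl(\frac1M+4\rho\Bigr)\nu+72\bigl(1+(1-p)^2\bigr)\frac{\gamma^3L^3\rho G^2}{p^2}.
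\end{aligned}
\]
Since $A\ge1$ and $M\le N$, each term here is at least the corresponding term of \eqref{eq:final}. The minimum in \eqref{eq:main} is at most the average $\Gamma$, so the theorem follows.
\end{proof}

\end{document}
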